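# Stable Critic Adaptation Using Long Scenes: DHP, HDP and GDHP on Linear Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic adaptation rules HDP, DHP and GDHP have the correct equilibrium, but an adversary who selects the training transitions can make them diverge. This paper asks what happens when the adversary must let the plant run for at least $k$ steps between cuts. The setting is a stable deterministic linear plant of dimension $n\ge2$, with a fixed controller, a quadratic value function, interest rate $r$ and infinitely small learning rates. For $0<r\le1/10$, the least $k$ which ensures stability on every such plant is of order $n^2/r$ for DHP and $n^4/r$ for HDP. For DHP it lies between $(n^2-1)/(2r)$ and $\lceil n^2(1+r)/(2r)\rceil$. For GDHP, with $n\ge3$ and any fixed weighting of the errors, no $k$ is enough: on an open set of plants it can diverge even when trained only on complete trajectories. The sufficient lengths for DHP and HDP extend, with small changes, to the mean dynamics under Gaussian noise.

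## 1. Introduction

The goal of this paper is to measure how much continuity of experience the classical critic designs need in order to be stable.

Werbos [1] proposed two tests for a critic adaptation rule. The true weights should be an equilibrium when the plant is noisy. There should also be a quadratic Liapunov function which works for every training sequence, even "a movie made by a devil." He studied Heuristic Dynamic Programming (HDP, which here is TD(0)), Dual Heuristic Programming (DHP) and Globalized DHP (GDHP). He concluded that they pass the first test and almost always fail the second, and he went on to design new rules.

That devil may cut after every transition. Suppose instead that he still chooses where each scene starts, and how often it is shown, but that every scene must last at least $k$ steps. **How large must $k$ be for the original rules to be stable on every stable linear plant?**

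It is not obvious that any $k$ will do. The plant may decay arbitrarily slowly, its transients may be arbitrarily large, and the scenes need not cover the state space. Nevertheless, two of the three rules have a finite critical length. With $n\ge2$, $N=n(n+1)/2$ and $0<r\le1/10$, the answer for deterministic plants is:

| Rule | Lower bound | Upper bound |
|---|---|---|
| DHP | $(n^2-1)/(2r)$ | $\lceil n^2(1+r)/(2r)\rceil$ |
| HDP | $N^2/(\pi^2r)$ | $\lceil N^2(1+r)/(2r)\rceil$ |
| GDHP, $n\ge3$ | $\infty$ | none |

Section 2 will review earlier work, and section 3 will state the results precisely. Section 4 will prove a growth inequality, which section 5 will use to obtain the upper bounds and their extensions. Section 6 will prove the lower bounds for DHP and HDP. Section 7 will treat GDHP. Section 8 will interpret the results and list what remains open.

## 2. Previous Results on Training Schedules

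### 2.1. Stability of Critics

Linear TD learning converges when states are sampled from the stationary distribution, and can diverge otherwise [2,3]. The Cauchy–Schwarz step in section 5.1 comes from that theory. Later work gave stability conditions on a fixed sampling distribution [4] or on the features [5]. Gradient TD [6] and emphatic TD [7] restore stability by changing the rule.

The closest published result that I know concerns multi-step targets. Lee [8] shows that off-policy TD becomes stable when the target looks far enough ahead. His explicit horizon is about $\log\|\Pi\|_\infty/\log(1+r)$, where the projection $\Pi$ depends on the features and on a fixed sampling distribution. Here the targets remain one-step targets, the sampling may change adversarially, and the length depends only on $n$ and $r$.

Trajectories of random geometric length from arbitrary starts are discussed in [9]. Failures caused by truncated rollouts are studied in [10]. Fairbank and Alonso [11] give divergence examples for value-gradient methods under a greedy policy, whereas the policy in section 7 is fixed.

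### 2.2. Mathematical Tools

Let $f$ be a sum of $d$ exponentials whose exponents have nonnegative real parts. Work of Halász, Kós, Denisov and Erdélyi gives $|f(0)|\le(\pi d/2)\|f\|_{L^2[0,1]}$, and Erdélyi suggests that the right constant is $d$ [12]. Burnol [13] treats the corresponding discrete problem asymptotically, for fixed roots. Section 4 proves the sharp discrete inequality needed here. Like the earlier proofs, it starts from a polynomial of small norm with prescribed zeros.

Section 7 borrows the classical device of imitating a rotation by many nearby projections, used for example in [14].

## 3. Specification of the Problem

### 3.1. HDP, DHP and GDHP Applied to Scenes

The plant, including its controller, is $x_{t+1}=Ax_t$. It is called *stable* if the spectral radius of $A$ is less than one. The utility is $x^TVx$, and $\gamma=1/(1+r)$. The correct critic matrix solves $C^*=V+\gamma A^TC^*A$, and $M=C-C^*$ is the weight error. The matrix $M$ is symmetric in HDP and GDHP, and arbitrary in DHP.

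A *scene of length $k$* is a trajectory $x_0,\dots,x_k$ with any starting state. Put

$$\Sigma=\sum_{t<k}x_tx_t^T,\qquad D=\gamma A^TMA-M,\qquad v_t=x_t^TMx_t .$$

As in [1], infinitely small learning rates turn adaptation into a differential equation. Writing $\partial$ for the derivative in learning time, training on one scene gives

$$\text{HDP:}\qquad \partial M=\sum_{t<k}(\gamma v_{t+1}-v_t)\,x_tx_t^T, \tag{1}$$

$$\text{DHP:}\qquad \partial M=D\Sigma, \tag{2}$$

$$\text{GDHP:}\qquad \partial M=\Omega D\Sigma+\Sigma D\Omega+\Omega_0\sum_{t<k}(\gamma v_{t+1}-v_t)\,x_tx_t^T. \tag{3}$$

Here $\Omega$ is symmetric positive definite and $\Omega_0\ge0$ is a scalar. These are equations 73, 97 and 106 of [1], summed over the scene, with the discount factor and the $\Omega_0$ term restored.

A *movie* is a piecewise constant choice of scene, as a function of learning time. A rule is *$k$-stable* for $A$ if all solutions are bounded in every movie whose scenes have length at least $k$. The *critical length* $K(n,r)$ is the least $k\ge1$ such that the rule is $k$-stable for every stable $n\times n$ matrix $A$.

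### 3.2. Main Results

**Theorem 1.** *Let $n\ge2$, $r>0$ and $N=n(n+1)/2$. Then*

$$\frac{n^2-1}{2r}\le K_{\rm DHP}(n,r)\le\Big\lceil\frac{n^2(1+r)}{2r}\Big\rceil,\qquad K_{\rm HDP}(n,r)\le\Big\lceil\frac{N^2(1+r)}{2r}\Big\rceil .$$

*If $r\le1/10$, then also $K_{\rm HDP}(n,r)>N^2/(\pi^2r)$. The upper bounds hold with a quadratic Liapunov function common to all admissible scenes. The lower bounds come from exponential divergence on a single repeated scene.*

**Theorem 2.** *Let $n\ge3$ and $r\ge0$, and fix any $\Omega\succ0$ and $\Omega_0\ge0$. There is a nonempty open set of stable plants with the following property. For each plant in the set and each $k\in\{1,2,\dots,\infty\}$, some periodic movie with scenes of length $k$ gives GDHP an exponentially growing solution.*

## 4. Mathematical Preliminaries: How Fast Can an Error Grow Along a Scene?

Let $T$ be the shift, $(Tu)_t=u_{t+1}$. Say that a complex sequence has *order $d$* if $\prod_{j=1}^d(T-z_j)u=0$ for some $z_j$ with $|z_j|\le1$.

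By the Cayley–Hamilton theorem, every linear function of $A^t$ has order $n$. Every linear function of $(A^t)^TMA^t$, for symmetric $M$, has order $N$, because $M\mapsto A^TMA$ is a stable map on a space of dimension $N$.

### 4.1. Lemma on Growth

*If $u$ has order $d$ and $k\ge d$, then*

$$\sum_{t\le k}|u_t|^2\le\frac{\binom{k+d}{d}}{\binom kd}\sum_{t<k}|u_t|^2. \tag{4}$$

**Proof.** *Step 1: a test polynomial.* Let

$$F_k(\zeta)=\sum_{\nu}\prod_{j=1}^d\big(1-(z_j\zeta)^{\nu_j}\big),$$

summed over positive integers $\nu_1,\dots,\nu_d$ with total at most $k$. This polynomial has degree at most $k$ and constant term $\binom kd$, and it is divisible by $\prod(1-z_j\zeta)$. Its coefficients $F_{k,i}$ therefore satisfy $\sum_iF_{k,i}u_{k-i}=0$. By Cauchy–Schwarz, it is enough to prove

$$\|F_k\|^2:=\sum_i|F_{k,i}|^2\le\binom kd\binom{k+d}d. \tag{5}$$

The left side is subharmonic in each $z_j$, so we may assume that all $|z_j|=1$.

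*Step 2: an identity.* Let $0<\xi<1$, $y=\xi/(1-\xi)$ and $h=y(1+y)$. Write $t^{\underline a}$ for the falling factorial. For a polynomial $f(y)=\sum f_ay^a$ and an integer $c\ge0$,

$$B_c[f]:=(1+y)^{c+1}\sum_i\frac{h^i|f^{(i)}(y)|^2}{i!\,(i+c)!}=\sum_{t\ge0}\xi^t\frac{(t+c)!}{t!}\Big|\sum_a\frac{f_a\,t^{\underline a}}{(a+c)!}\Big|^2. \tag{6}$$

This is Parseval's identity for Meixner polynomials. To check it directly, note that the coefficient of $f_a\bar f_b$ on each side is

$$(1+y)^{c+1}\sum_j\frac{a^{\underline j}\,b^{\underline j}}{j!}\,\frac{(a+b+c-j)!}{(a+c)!\,(b+c)!}\,y^{a+b-j}.$$

On the left, expand $(1+y)^i$ and use Vandermonde's identity. On the right, use $t^{\underline a}t^{\underline b}=\sum_j(a^{\underline j}b^{\underline j}/j!)\,t^{\underline{a+b-j}}$ and the binomial series.

*Step 3: a generating function.* With $\psi(w)=w/(1-w)$,

$$\sum_kw^kF_k(\zeta)=\frac{Y(\psi(w))}{1-w},\qquad Y(y)=\prod_j(y-a_j),\qquad a_j=\psi(z_jw'),\quad w'=w\zeta .$$

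Average the squared modulus over $|w|^2=\xi$ and $|\zeta|=1$. Then $w$ and $w'$ are independent and uniform on the same circle. Since $\psi(w)^a/(1-w)=\sum_t\binom taw^t$, equation 6 gives

$$\sum_k\xi^k\|F_k\|^2=\langle B_0[Y]\rangle,$$

where the brackets denote the average over $w'$.

For $I\subseteq\{1,\dots,d\}$ put $Y_I=\prod_{j\notin I}(y-a_j)$, so that $Y^{(i)}/i!=\sum_{|I|=i}Y_I$. On our circle $|y-a_j|^2=h$, and hence $|Y_I|^2=h^{d-|I|}$. The right side of equation 5 has generating function $\binom{2d}d(1+y)h^d$, and $\binom{2d}d=\sum_i\binom di^2$. Thus the right side of equation 5 minus the left has generating function

$$(1+y)\Big\langle\sum_ih^i\Big[\binom di\sum_{|I|=i}|Y_I|^2-\Big|\sum_{|I|=i}Y_I\Big|^2\Big]\Big\rangle. \tag{7}$$

We must show that its coefficients in $\xi$ are nonnegative.

*Step 4: a sum of squares.* On vectors indexed by subsets, define $(LZ)_I=\sum_{j\notin I}Z_{I\cup\{j\}}$. The standard $\mathfrak{sl}_2$ decomposition [15] gives an orthogonal basis made of chains $b_0,\dots,b_\ell$, with $\ell=d-2m$, such that:

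- $b_i$ is supported on sets of size $m+i$;
- $Lb_i=ib_{i-1}$ and $\|b_i\|^2=1/\binom\ell i$;
- exactly one chain has $m=0$, and each of its vectors is constant on its level.

The vector $(Y_I)$, as a function of $y$, has derivative $L(Y_I)$. Its coordinates along one chain are therefore $f^{(i)}(y)/i!$. Here $f$ is a polynomial of degree at most $\ell$, whose coefficients are polynomials in the $a_j$.

The chain with $m=0$ cancels the subtracted term in equation 7. Each other chain contributes the average of

$$(1+y)\sum_{i=0}^\ell\kappa_i\,h^{m+i}|f^{(i)}(y)|^2,$$

where

$$\kappa_i=\frac{\binom d{m+i}}{\binom\ell i\,i!^2}=\frac{d!}{\ell!\,(m-1)!\,i!\,(m+i)!}\int_0^1s^{\ell-i}(1-s)^{m-1}ds .$$

Insert $s^{\ell-i}=\sum_p\binom{m+i}ps^{\ell+m-p}(1-s)^p$. This gives

$$\kappa_i=\sum_{p=0}^{\ell+m}\frac{\alpha_p}{i!\,(m+i-p)!},$$

with $\alpha_p>0$ independent of $i$, and with reciprocal factorials of negative integers read as zero. The contribution becomes

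$$\sum_{p\le m}\alpha_p\,y^m(1+y)^p\langle B_{m-p}[f]\rangle+\sum_{p>m}\alpha_p\,y^p(1+y)^m\langle B_{p-m}[f^{(p-m)}]\rangle .$$

By equation 6, each bracket is a positive combination of terms $\xi^t\langle|g(w')|^2\rangle$, with $g$ holomorphic in the unit disc and independent of $\xi$. Such terms have nonnegative coefficients in $\xi$, and so does $y$. QED.

### 4.2. The Index of a Sequence

For a nonnegative sequence $m_t$, put $S_k=\sum_{t<k}m_t$. Say that $m$ has *index $a$* if

$$(2k+1)\,m_k\le a\,(m_k+2S_k)\qquad\text{for all }k\ge0. \tag{8}$$

This property is preserved by adding sequences and by increasing $a$. We need two further facts.

**(i) If $u$ has order $d$, then $|u_t|^2$ has index $d^2$.** This is trivial for $2k+1\le d^2$. Otherwise $k\ge d$, and the constant in equation 4 is

$$\prod_{j=1}^d\frac{2k+1+(2j-1)}{2k+1-(2j-1)}\le\frac{2k+1+d^2}{2k+1-d^2},$$

because $\operatorname{artanh}$ is superadditive on $[0,1)$. Rearranging gives equation 8.

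**(ii) If $m$ has index $a$, then $S$ has index $a+2$.** Summing equation 8 over the indices below $k$ gives $2kS_k\le(a+1)(S_k+2\sum_{t<k}S_t)$. Now add $S_k$ to both sides.

## 5. Which Scenes Are Long Enough?

### 5.1. Proof of the Upper Bounds in Theorem 1

For HDP, take $\Lambda=\frac12\operatorname{Tr}M^2$ and $m_t=v_t^2$. Equation 1 gives

$$\partial\Lambda=\sum_{t<k}v_t(\gamma v_{t+1}-v_t).$$

For DHP, choose $P\succ0$ with $APA^T\preceq P$, so that $A^T$ is a contraction in the norm $|u|_P^2=u^TPu$. Take $\Lambda=\frac12\operatorname{Tr}(M^TPM)$ and $m_t=|Mx_t|_P^2$. Equation 2 gives

$$\partial\Lambda=\sum_{t<k}(Mx_t)^TP\,(\gamma A^TMx_{t+1}-Mx_t). \tag{9}$$

In both cases each cross term is at most $\gamma(m_t+m_{t+1})/2$. Since $1-\gamma=\gamma r$,

$$\partial\Lambda\le\gamma\big(\tfrac12m_k-rS_k\big). \tag{10}$$

If $m$ has index $a$ and $k\ge a(1+r)/(2r)$, equation 8 gives $m_k\le2rS_k$, so $\partial\Lambda\le0$. By fact (i), we may take $a=n^2$ for DHP and $a=N^2$ for HDP. QED.

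### 5.2. Extension to Stochastic Plants

Let $x_{t+1}=Ax_t+w_t$, with independent $w_t\sim\mathcal N(0,Q)$, and let $r>0$. The true value function now has a constant term, so give the HDP critic one additional constant weight.

**Proposition 1.** *The expected weight updates have a common quadratic Liapunov function, centered at the correct weights, for all scenes of length at least $a(1+r)/(2r)$. Here $a=n^2+2$ for DHP and $a=(N+1)^2$ for HDP.*

**Proof.** For HDP, include the error in the constant weight in $v_t$, and add half its square to $\Lambda$. At the correct weights, the error signal of either rule has conditional mean zero. Hence equation 10 holds in expectation, with $m_t$ replaced by its mean. It remains to find the index of that mean.

For DHP, using Frobenius norms,

$$\mathbb E m_t=|MA^tx_0|_P^2+\sum_{j<t}\|P^{1/2}MA^jQ^{1/2}\|^2 .$$

This has index $n^2+2$, by facts (i) and (ii).

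For HDP, the variance formula for a Gaussian quadratic form gives

$$\mathbb Ev_t^2=(\mathbb Ev_t)^2+4\sum_{j<t}c(t,j)+2\sum_{i,j<t}c'(i,j),$$

where $c(t,j)=|Q^{1/2}(A^j)^TMA^tx_0|^2$ and $c'(i,j)=\|Q^{1/2}(A^i)^TMA^jQ^{1/2}\|^2$.

The sequence $\mathbb Ev_t$ has order $N+1$, the extra root being 1. So the first term has index $(N+1)^2$.

For the second term, fix $j<k$. Apply equation 8 to $i\mapsto c(j+1+i,j)$, which has index $n^2$, at $i=k-j-1$. Apply it also to $i\mapsto c(k-j+i,i)$, which has index $N^2$, at $i=j$. The two left sides add up to $2k\,c(k,j)$. As $j$ varies, each of these two families of segments partitions the triangle $\{(t,j):0\le j<t\le k\}$. With $m$ and $S$ referring to this term alone, summation gives $2km_k\le(n^2+N^2)(m_k+2S_k)$. Its index is therefore $N^2+n^2+1\le(N+1)^2$.

For the third term, let $S_k=\sum_{i,j<k}c'(i,j)$. Its increment is $m_k=\sum_{j\le k}\omega_jc'(k,j)$, where $\omega_j=2$ for $j<k$ and $\omega_k=1$. Since $c'$ has index $n^2$ in each variable,

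$$(2k+1)m_k\le n^2\sum_{i,j\le k}\omega_i\omega_jc'(i,j)\le2n^2(m_k+2S_k).$$

By fact (ii), this term has index $2n^2+2\le(N+1)^2$. QED.

Thus ordinary DHP and HDP pass both tests of [1] when $r>0$ and the scenes are this long.

### 5.3. Extension to Zero Interest Rate

The linear analysis in [1] takes $r=0$. A finite length still suffices in that case, if it may depend on the spectral radius.

**Proposition 2.** *Let $r=0$, and let the plant be deterministic with spectral radius less than $R^2$, where $0<R<1$. Put $d=n$ for DHP and $d=N$ for HDP. The rule is $k$-stable whenever $3^dR^{k-d}\le(1-R)/2$.*

**Proof.** Let $u$ have order $d$, with roots of modulus at most $R^2$. Write

$$\sum_tu_t\zeta^t=W(\zeta)\prod_j\frac{\zeta-\bar z_j}{1-z_j\zeta}.$$

The rational function $W$ is holomorphic for $|\zeta|\ge1$, including infinity. Its quadratic mean on $|\zeta|=1/R$ is therefore at most its quadratic mean on the unit circle, which is $\|u\|_2$. On the larger circle, each factor in the product has modulus at most $(R^{-1}-R^2)/(1-R)\le3/R$. Hence $|u_t|\le3^dR^{t-d}\|u\|_2$.

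The hypothesis now gives $\sum_{t\ge k}|u_t|\le\|u\|_2/2$, so $\|u\|_2^2\le\frac43\sum_{t<k}|u_t|^2$. It follows that

$$\Big(\sum_{t\ge k}|u_t|\Big)^2\le\tfrac13\sum_{t<k}|u_t|^2,\qquad |u_k|^2\le\tfrac13(1-R)^2\sum_{t<k}|u_t|^2 .$$

For HDP, apply the first inequality to $u_t=v_t-v_{t+1}$, noting that $v_k=\sum_{t\ge k}u_t$. This gives $2\partial\Lambda=v_k^2-v_0^2-\sum_{t<k}u_t^2\le0$.

For DHP, choose $P$ with $APA^T\preceq R^4P$. Equation 9 and the second inequality give $\partial\Lambda\le\big(R^2+R^2(1-R)^2/6-1\big)S_k\le0$. QED.

### 5.4. Extension to Finite Learning Rates

**Proposition 3.** *In the setting of section 5.1, let $k\ge a(1+r)/r$. Put $\Phi^2=\sum_{t\le k}|x_t|^2$ for DHP and $\Phi^2=\sum_{t\le k}|x_t|^4$ for HDP. Update the weights after every transition, with a rate $\alpha$ such that $\epsilon:=\alpha\Phi^2\le(1-\gamma)/21$. Then $\Lambda$ is no larger at the end of the scene than at its start.*

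**Proof.** Use the norm $\|M\|^2=2\Lambda$, and the $P$-norm for the DHP error signals. Let $e=(e_t)_{t<k}$ be the actual error signals. Compute $e^0$ and $S_k$ with the weights frozen at $M_0$.

Equation 8 now gives $m_k\le rS_k$. So $\|e^0\|\le2\sqrt{S_k}$, and the right side of equation 10 is at most $-(1-\gamma)S_k/2$. By Cauchy–Schwarz, $\|M_t-M_0\|\le\alpha\Phi\|e\|$. Therefore $\|e-e^0\|\le2\epsilon\|e\|$, and $\|e\|\le3\sqrt{S_k}$. Expanding the square,

$$\|M_k\|^2-\|M_0\|^2\le\alpha\big(-(1-\gamma)+12\epsilon+9\epsilon\big)S_k\le0 .$$

QED.

## 6. Which Scenes Are Too Short?

Failure of one Liapunov function would not prove instability, so this section constructs plants on which the weights actually diverge.

### 6.1. Discrete Chebyshev Polynomials

Let $(f,g)=\sum_{t<k}f(t)g(t)$, and let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials. These are the Hahn polynomials with both parameters zero [16]. They satisfy $p_j(k-1-t)=(-1)^jp_j(t)$ and

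$$p_j(k)=\frac{c_j\rho_j}{\sqrt k},\qquad p_j(k-1)=\frac{c_j}{\rho_j\sqrt k},\qquad c_j^2=2j+1,\qquad\rho_j^2=\prod_{i=1}^j\frac{k+i}{k-i}. \tag{11}$$

Their Jacobi matrix has diagonal entries $(k-1)/2$ and off-diagonal entries

$$\frac j2\sqrt{\frac{k^2-j^2}{4j^2-1}}\ \ge\ \frac14\sqrt{k^2-j^2}. \tag{12}$$

### 6.2. Instability of DHP

Let $1\le k<(n^2-1)/(2r)$. We first find a polynomial $f$ of degree less than $n$ with

$$(Tf,f)>(1+r)(f,f). \tag{13}$$

If $k<n$, interpolate $(2+r)^t$ at $t=0,\dots,k$.

If $k\ge n$, note that $T$ is triangular in the basis $p_j$, with unit diagonal. For $i<j$, shifting the sum and using equation 11 gives

$$(Tp_j,p_i)=p_j(k)p_i(k-1)-p_j(0)p_i(-1)=\frac{c_ic_j}k\Big(\frac{\rho_j}{\rho_i}-(-1)^{i+j}\frac{\rho_i}{\rho_j}\Big).$$

This is nonnegative, and is at least $2c_ic_j/k$ when $i+j$ is odd. Take $f=\sum_{j<n}c_jp_j$, so that $(f,f)=n^2$. The sums of $c_j^2$ over even and over odd $j$ are $(n^2\pm n)/2$, in some order. Hence

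$$(Tf,f)\ge n^2+\frac{n^4-n^2}{2k}>(1+r)n^2 .$$

Extend $f$ to a basis $f,f_2,\dots,f_n$ of the polynomials of degree less than $n$, and put $x_t=(f(t),\eta f_2(t),\dots,\eta f_n(t))^T$. Then $x_{t+1}=Ax_t$ for a matrix $A$ whose eigenvalues all equal 1.

Choose $u\ne0$ with $A^Tu=u$. Matrices of the form $M=ub^T$ are invariant under equation 2, with $\partial b^T=b^T(\gamma A-I)\Sigma$. By equation 13,

$$\operatorname{Tr}\big((\gamma A-I)\Sigma\big)=\sum_{t<k}\big(\gamma x_t^Tx_{t+1}-|x_t|^2\big)>0$$

for small $\eta>0$. So equation 2 has an eigenvalue with positive real part. This persists when $A$ is multiplied by a number slightly below 1, which makes the plant stable. QED.

### 6.3. Instability of HDP

Here we can choose coordinates only for the $n$ states, and not for the $N$ quadratic features. We therefore work with the trace of the inverse of the learning matrix.

Let $r\le1/10$ and $k=\lfloor N^2/(\pi^2r)\rfloor$, so that $k\ge N^2$.

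*Step 1: two close zeros.* Let $k-1>\tau_1>\tau_2>\dots>\tau_N$ be the zeros of $p_N$. They are the eigenvalues of the $N\times N$ Jacobi matrix. Delete a middle row and column, leaving two blocks of size at least $\lfloor(N-1)/2\rfloor$. By equation 12, each block has an eigenvalue at least

$$\frac{k-1}2+\frac12\sqrt{k^2-N^2}\,\cos\theta,\qquad\theta=\frac{\pi}{\lfloor(N+1)/2\rfloor}\le\frac{2\pi}N .$$

By interlacing, $\tau_2$ is at least this large. Using $\sqrt{1-s}\ge1-s$ and $\cos\theta\ge1-\theta^2/2$, we get

$$\Delta:=\tau_1-\tau_2<-\frac12+\frac{N^2}{2k}+\frac{\pi^2k}{N^2}\le\frac1r. \tag{14}$$

*Step 2: a negative number.* Put $\tau=\tau_2$. Let $g$ be the polynomial of degree less than $N$ with $(g,v)=v(\tau)$ for all such polynomials $v$. Then $g(\tau)>0$. By the Christoffel–Darboux formula, $g$ is a multiple of $p_N(t)/(t-\tau)$. Thus

$$g(\tau+j)=g(\tau)\Big(1-\frac j\Delta\Big)W(j),\qquad W(j)=\prod_{i\ge3}\Big(1+\frac j{\tau-\tau_i}\Big).$$

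For $j\ge0$, the function $W$ is positive and increasing, so $(1-j/\Delta)W(j)\le(1-j/\Delta)W(\Delta)$. By equation 14,

$$q:=\big((I-\gamma T)^{-1}g\big)(\tau)=\sum_{j\ge0}\gamma^jg(\tau+j)\le\frac{g(\tau)W(\Delta)}{1-\gamma}\Big(1-\frac1{r\Delta}\Big)<0. \tag{15}$$

*Step 3: passage to a stable spectrum.* Let $\lambda_i=\exp(-2^i\delta)$ for $i=1,\dots,n$, with $\delta>0$. Put $y(t)=(\lambda_1^t,\dots,\lambda_n^t)^T$ for real $t$. The sums $2^i+2^j$ with $i\le j$ are distinct. So $X\mapsto v_X(t)=y(t)^TXy(t)$ identifies the symmetric matrices with a shift-invariant space of functions of dimension $N$.

The successive divided differences of $z\mapsto e^{zt}$ at the $N$ exponents form a basis of this space. As $\delta\to0$, this basis converges locally uniformly to $t^j/j!$, $0\le j<N$. Its Gram matrix, its values at $\tau$ and the matrix of $T$ converge accordingly. Define $g$ and $q$ for this space as in step 2. By continuity, we can fix $\delta$ so small that the Gram matrix is nonsingular and $q<0$.

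*Step 4: choice of coordinates.* Take $A=S\operatorname{diag}(\lambda_i)S^{-1}$ and $x_t=Sy(t)$. With $X=S^TMS$ and $G=S^TS$, equation 1 becomes

$$\partial X=-G\,\mathcal H(X)\,G,\qquad\mathcal H(X)=\sum_{t<k}\big((I-\gamma T)v_X\big)(t)\;y(t)y(t)^T. \tag{16}$$

Since $\operatorname{Tr}(\mathcal H(X)Z)=((I-\gamma T)v_X,v_Z)$, the map $\mathcal H$ is invertible. The same formula shows that $X_0=\mathcal H^{-1}(y(\tau)y(\tau)^T)$ satisfies $(I-\gamma T)v_{X_0}=g$. Hence $v_{X_0}(\tau)=q$.

Choose $S$ so that $G^{-1}=y(\tau)y(\tau)^T+\eta I$. The inverse of the map $X\mapsto G\mathcal H(X)G$ is $X\mapsto\mathcal H^{-1}(G^{-1}XG^{-1})$. As $\eta\to0$, it tends to the rank-one map $X\mapsto v_X(\tau)X_0$, whose trace is $q<0$.

For small $\eta>0$, the inverse therefore has an eigenvalue with negative real part, and so does the map itself. Thus equation 16 has an exponentially growing solution. This completes the proof of Theorem 1.

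## 7. Why Is No Scene Long Enough for GDHP?

### 7.1. Scenes Which Start at an Eigenvector

Assume for now that $\Omega_0=0$. Suppose that $Ax=\lambda x$, with $|x|=1$ and $\lambda\in\{0,\frac12\}$. A scene starting at $x$ has $\Sigma=\sigma_kxx^T$, where $1\le\sigma_k\le4/3$ for all $k\le\infty$. Its length only rescales learning time. After this rescaling, with $b=Mx$ and $F=I-\gamma\lambda A^T$, equation 3 gives

$$\partial M=-(\Omega Fb)x^T-x(\Omega Fb)^T,\qquad\partial b=-(I+xx^T)\Omega Fb. \tag{17}$$

If $\Omega$ is not a multiple of $I$, one such scene is enough. Choose orthonormal $x,w$ with $x^T\Omega w>0$, and let $A=\frac12I+c\,xw^T$. This plant is stable, and $Ax=x/2$. The matrix governing $b$ has trace $\gamma c\,x^T\Omega w$ plus a term independent of $c$. For large $c$, it has an eigenvalue with positive real part.

It remains to treat multiples of $I$, and we may take $\Omega=I$.

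### 7.2. Lemma on Projections

*Let $\Omega=I$, and let $A$ have eigenvalues in $\{0,\frac12\}$. As the showing time tends to infinity, the flow of equation 17 tends to the map $M\mapsto\Pi_xM\Pi_x$, where $\Pi_x$ is the orthogonal projection onto $x^\perp$.*

**Proof.** Since $x^TF=(1-\gamma\lambda^2)x^T$, the subspace $x^\perp$ is invariant under $F$. On that subspace, $(I+xx^T)F$ agrees with $F$, whose eigenvalues are at least $3/4$. On the quotient it acts as $2(1-\gamma\lambda^2)>0$. Hence $Mx\to0$. Meanwhile, equation 17 leaves $\Pi_xM\Pi_x$ constant. QED.

### 7.3. A Divergent Movie

In dimension three, take

$$A=\frac12\begin{pmatrix}1&0&c\\0&1&0\\0&0&0\end{pmatrix},\qquad c=8(1+r).$$

Every nonzero vector in the plane $E=e_3^\perp$ is an eigenvector with eigenvalue $\frac12$, and $f=(c,0,-1)^T$ is an eigenvector with eigenvalue 0. Define the unit vectors

$$u=\big(c^{-1},\sqrt{1-c^{-2}},\,0\big)^T,\qquad p=\frac{e_1+e_3}{\sqrt2},\qquad q=\frac{u+e_3}{\sqrt2}.$$

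Let $\mathcal Z$ be the closure of the set of finite products of projections $\Pi_x$, over eigenvectors $x$. It is closed under products and transposes. By section 7.2, for each $Z\in\mathcal Z$ the map $M\mapsto ZMZ^T$ is a limit of maps produced by finite movies.

*First, $qq^T\in\mathcal Z$.* Let $x\in E$ be a unit vector orthogonal to $u$. The vectors $x$ and $f$ are independent, and both are orthogonal to $q$. So the alternating products $(\Pi_x\Pi_f)^j$ converge to $qq^T$.

*Second, $pp^T\in\mathcal Z$.* For each unit vector $w\in E$, the matrix $e_3e_3^T+ww^T$ is one of our projections. Turn $w$ from $u$ to $e_1$ in $j$ equal steps, through a total angle $\theta$. The product of these projections is

$$e_3e_3^T+\cos^j(\theta/j)\,e_1u^T\ \longrightarrow\ Z=e_3e_3^T+e_1u^T .$$

Since $Zq=p$, we get $pp^T=Zqq^TZ^T\in\mathcal Z$. Thus finite movies can approximate the map

$$M\mapsto(p^TMp)\,pp^T. \tag{18}$$

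*Third, one scene amplifies this component.* Start from $M=pp^T$, and show the scene which starts at $e_1$. Since $p^TAp=(1+c)/4$, equation 17 gives, initially,

$$\partial(p^TMp)=-2(p^Te_1)^2\Big(1-\frac\gamma2\,p^TAp\Big)=\frac{\gamma(1+c)}8-1=\frac\gamma8>0 .$$

Show this scene briefly, and then apply the map in equation 18. The composite has $pp^T$ as an eigenvector, with eigenvalue greater than 1. The spectral radius is continuous, so some actual finite movie also produces a map with spectral radius greater than 1. Repeating that movie gives exponential divergence.

### 7.4. Completion of the Proof of Theorem 2

For $n>3$, pad the plant and the scenes of section 7.3 with zeros. Matrices $M$ supported in the leading $3\times3$ block then evolve as before.

Thus, for every $\Omega$, we have a stable plant and a finite list of starting states and showing times which produce a map of spectral radius greater than 1. After dividing each time by its $\sigma_k$, this map is the same for every $k\le\infty$. Near a stable plant, the sums $\Sigma$ depend continuously on $A$, uniformly in $k$. So one neighborhood of the plant works for all $k$.

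Finally, let $\Omega_0>0$. Multiply all starting states by $\epsilon$, and all showing times by $\epsilon^{-2}$. The effect of the first two terms of equation 3 is unchanged. The last term is quartic in the state, so its effect is $O(\epsilon^2)$. For small $\epsilon$, the spectral radius still exceeds 1. QED.

### 7.5. Two Situations in Which GDHP Is Stable

Let $r>0$ and $\Omega_0=0$.

First, when $\Omega=I$, every *fixed* mixture of complete trajectories with $\Sigma\succ0$ gives convergence. Such a mixture satisfies $A\Sigma A^T\preceq\Sigma$. In an orthonormal basis where $\Sigma=\operatorname{diag}(s_i)$, put $X=\Sigma^{1/2}M\Sigma^{1/2}$ and $U=\Sigma^{-1/2}A\Sigma^{1/2}$. Then $U$ is a contraction, and $\partial X_{ij}=(s_i+s_j)(\gamma U^TXU-X)_{ij}$. Hence

$$\partial\sum_{i,j}\frac{X_{ij}^2}{2(s_i+s_j)}\le-(1-\gamma)\operatorname{Tr}X^2 .$$

An analysis confined to such mixtures would therefore miss the divergence in section 7.3.

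Second, suppose that $\Omega$ is chosen with knowledge of the plant, so that $A\Omega A^T\preceq\Omega$. Then the derivative of $\frac14\operatorname{Tr}M^2$ is the right side of equation 9 with $P=\Omega$. So GDHP is stable at the scene length which suffices for DHP.

## 8. Interpretation of the Results

The three rules look much alike in the stability analysis of [1], but scene length separates them. For DHP and HDP, the critical length is governed by the square of the order of the error along a trajectory, and not by the number of weights. DHP has more weights than HDP. Its error is linear in the state, however, so it has order $n$ instead of $n(n+1)/2$.

GDHP was meant to improve on DHP by forcing the estimated gradient field to be integrable. On linear plants, this amounts to symmetrizing the update. The Liapunov function $\operatorname{Tr}(M^TPM)$ of DHP weights the two indices of $M$ differently, and the rule never needs to know $P$. Symmetrization mixes the two indices. Theorem 2 shows that, in general, no other Liapunov function can take its place.

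Several questions remain open. The bounds for HDP differ by a factor of about five. GDHP with $n=2$ and $\Omega=I$ is not settled here. The plants of section 6 use badly conditioned coordinates, and typical plants may need much shorter scenes. Finally, all of these results hold the controller fixed, so they do not cover concurrent adaptation of Action and Model networks.
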